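\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\sign}{sign}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{A Short Proof of the $2/\pi$ Guarantee for the Relaxation of\\ Multiset Canonical Correlation Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multiset canonical correlation analysis looks for highly correlated linear combinations in several sets of variables. It amounts to maximizing a positive semidefinite quadratic form over a product of spheres. Rupnik, Skraba, Shawe-Taylor and Guettes deduced from a theorem of Nesterov that the optimum is at least $2/\pi$ times the value of a semidefinite relaxation. We prove this from the Cauchy--Schwarz inequality, used twice, and the mean absolute value of a single normal variable. The idea is to round the gradient of the objective at a Gaussian sample, so that no Gaussian integral in two variables is needed. Finally, we show that the same argument gives the refined form of the bound, applies to non-Gaussian samples, and yields a guarantee for Horst's local algorithm.
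\end{abstract}

\section{Introduction}

The same objects are often measured in several ways, and one wants to know what the measurements have in common. Multiset canonical correlation analysis (MCCA) selects one linear combination from each of $m$ sets of variables so as to maximize the sum of the pairwise correlations. For two sets this is an eigenvalue problem.

Rupnik, Skraba, Shawe-Taylor and Guettes \cite{RSSG} showed that the general problem is NP-hard. They wrote it as a quadratically constrained quadratic program (QCQP) with value $\phi^*$ and relaxed it to a semidefinite program (SDP) with value $\psi^*$. Their main theorem \cite[Theorem 3.9]{RSSG} is
$$\frac{2}{\pi}\psi^*\le\phi^*\le\psi^*.$$
Their proof puts the constraints in conic form and then invokes a theorem of Nesterov \cite{NesterovConic}, which contains the difficulty.

The usual proofs of such bounds draw a Gaussian vector $y$ from the SDP solution and take the signs of its coordinates. The matrix $A$ of the objective couples different coordinates, so these proofs must compute an expectation that involves a sign and a pair of correlated normal variables. We take the signs of $Ay$ instead. Each sign is then multiplied only by the variable it came from, and all that is left to compute is the mean of an absolute value.

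The contributions of this note are:
\begin{itemize}
\item A self-contained proof of the theorem, for all block sizes, in one chain of inequalities.
\item A derivation, from the same chain, of the improved bound that \cite{RSSG} takes from a second theorem of Nesterov.
\item A guarantee for one step of Horst's algorithm from a random starting point, Gaussian or not.
\end{itemize}

Section \ref{sec:background} compares the argument with earlier proofs. Section \ref{sec:sumcor} states the problem and proves the bounds. Section \ref{sec:extensions} treats other distributions, and Section \ref{sec:discussion} concludes. Notation is collected in the Appendix.

\section{Background}\label{sec:background}

Canonical correlations are due to Hotelling \cite{Hotelling}. The sum of correlations criterion was studied by Horst \cite{Horst} and Kettenring \cite{Kettenring}. When each set consists of one variable, the $2/\pi$ bound is known as the little Grothendieck inequality, or Nesterov's $\pi/2$ theorem, and its constant is best possible \cite{Grothendieck,AlonNaor}. We recall how that case is proved. Below, $y$ is a centered Gaussian vector whose covariance $X$ has unit diagonal.

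Nesterov \cite{Nesterov} uses the rounding of Goemans and Williamson \cite{GW}. His proof needs the identity
$$\EE[\sign(y_k)\sign(y_l)]=\frac2\pi\arcsin X_{kl},$$
the power series of $\arcsin$, and the Schur product theorem. Ben-Tal and Nemirovski \cite{BTN} derive the bound from their matrix cube theorem. In Banach space theory the result is stated for operators from $\ell_\infty$ to a Hilbert space, and is proved by duality and the Gaussian embedding of Hilbert space in $L_1$ \cite{Grothendieck,Pisier}. To use that route here, one factors $A=M^TM$ and expresses the two optimal values through the adjoint of $M$.

The simplest earlier proof we know is that of Rietz \cite{Rietz}, as presented by Alon and Naor \cite{AlonNaor}; see also \cite[Section 3]{BKS} and, for a recent use, \cite[Section 5]{WangXia}. It has two steps. The first is the lemma
\begin{equation}\label{eq:rietz}
\EE[\sign(y_k)\,y_l]=\sqrt{2/\pi}\;X_{kl}\qquad\text{for all }k,l.
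\end{equation}
To prove it, one splits $y_l$ into a multiple of $y_k$ and an uncorrelated remainder, uses joint normality to see that the remainder is independent of $y_k$, and evaluates $\EE|y_k|$. The second step uses the positivity of $A$ to pass from the mixed term $\EE[\sign(y)^TAy]$ to the objective.

Our proof keeps Rietz's second step and removes his lemma. Of its ingredients, only the mean absolute value remains, and Cauchy--Schwarz takes the place of the others. Reading a Euclidean norm as a Gaussian mean absolute value is the idea of the Banach space proof, which we use without factoring $A$ or passing to a dual problem. Thus the ingredients are classical. What we offer is the shortcut obtained by rounding $Ay$, which we have not seen in the literature. Section \ref{sec:extensions} shows that it needs less than the rounding proofs above: it remains valid for distributions under which their conclusion is false.

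\section{The sum of correlations problem}\label{sec:sumcor}

Fix a block structure $b=(n_1,\ldots,n_m)$ with $N=\sum_i n_i$. Let $A\in\RR^{N\times N}$ be the joint covariance matrix of the $m$ sets of variables, after each set has been whitened. Then $A$ is symmetric positive semidefinite and $A^{(i,i)}=I_{n_i}$. If every block of $x\in\RR^N$ is a unit vector, then $x^{(i)T}A^{(i,j)}x^{(j)}$ is the correlation between the $i$-th and $j$-th linear combinations. The sum of these over $i<j$ is $(x^TAx-m)/2$, so MCCA is the problem
\begin{equation}\label{eq:qcqp}\tag{QCQP}
\phi^*:=\max\left\{x^TAx\;:\;\norm{x^{(i)}}=1,\ i=1,\ldots,m\right\}.
\end{equation}
The next two subsections record standard facts. The proof of the main theorem uses neither.

\subsection{NP-hardness}

Let $W$ be the adjacency matrix of a simple graph with $m$ vertices and $e$ edges. Take $b=(1,\ldots,1)$ and $A=I_m-W/m$. This matrix has unit diagonal and is positive definite by diagonal dominance. A sign vector $x$ that cuts $\ell$ edges has $x^TAx=m+(4\ell-2e)/m$. Hence \eqref{eq:qcqp} contains the unweighted maximum cut problem, which is NP-hard \cite{GJS}.

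\subsection{Local solutions}\label{subsec:horst}

One step of Horst's algorithm \cite{Horst} maps $y\in\RR^N$ to the feasible vector $H(y)$ with blocks
$$H(y)^{(i)}:=\frac{(Ay)^{(i)}}{\norm{(Ay)^{(i)}}}.$$
Where a block of $Ay$ vanishes, we use a fixed unit vector. Block by block, $H(y)$ maximizes $x^TAy$ over feasible $x$. In particular, a step from a feasible $x$ does not decrease the objective: for $h=H(x)$, the inequality $(h-x)^TA(h-x)\ge0$ gives
$$h^TAh\ge 2h^TAx-x^TAx\ge x^TAx.$$

\subsection{Global analysis}

\subsubsection{Semidefinite programming relaxation}

Replacing $xx^T$ by an arbitrary positive semidefinite matrix gives the relaxation of \cite{RSSG}:
\begin{equation}\label{eq:sdp}\tag{SDP}
\psi^*:=\max\left\{\trace(AX)\;:\;X\succeq0,\ \trace\big(X^{(i,i)}\big)=1,\ i=1,\ldots,m\right\}.
\end{equation}
Both problems have compact feasible sets, so both maxima are attained.

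\subsubsection{Bounds on QCQP}

\noindent\textbf{Constant relative accuracy.}
A centered normal variable with standard deviation $s\ge0$ has mean absolute value $cs$, where
$$c:=\frac{2}{\sqrt{2\pi}}\int_0^\infty te^{-t^2/2}\,dt=\sqrt{\frac2\pi}.$$

\begin{theorem}\label{thm:main}
For every block structure and every symmetric positive semidefinite $A$,
$$\frac2\pi\psi^*\le\phi^*\le\psi^*.$$
\end{theorem}

\begin{proof}
The upper bound follows by taking $X=xx^T$. For the lower bound, let $X$ solve \eqref{eq:sdp}, let $y$ be a centered Gaussian vector with covariance $X$, and let $z=Ay$. Write $\sigma_k$ and $s_k$ for the standard deviations of $y_k$ and $z_k$, and put
$$x_k:=\sigma_k\sign(z_k),\qquad\text{with }\sign(0):=1.$$
Since $x_k^2=X_{kk}$, the vector $x$ is always feasible for \eqref{eq:qcqp}. Also $\EE[x_kz_k]=\sigma_k\EE|z_k|=c\,\sigma_ks_k$. Therefore
\begin{equation}\label{eq:chain}
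c\,\psi^*=c\sum_k\EE[y_kz_k]\le c\sum_k\sigma_ks_k=\EE[x^TAy]\le\sqrt{\EE[x^TAx]\;\EE[y^TAy]}\le\sqrt{\phi^*\psi^*}.
\end{equation}
The first two inequalities are Cauchy--Schwarz, the second of them for the positive semidefinite form $(u,v)\mapsto\EE[u^TAv]$. If $\psi^*>0$, squaring gives $c^2\psi^*\le\phi^*$. Otherwise $\phi^*=\psi^*=0$.
\end{proof}

In terms of sums of correlations, the optimum and its relaxation are $\widetilde\phi=(\phi^*-m)/2$ and $\widetilde\psi=(\psi^*-m)/2$. Substitution gives \cite[Corollary 3.10]{RSSG}.

\begin{corollary}
$\displaystyle\widetilde\phi\ge\frac2\pi\widetilde\psi-\Big(1-\frac2\pi\Big)\frac m2$.
\end{corollary}

\noindent\textbf{Improved relative accuracy.}
We have not yet used that $A$ has unit diagonal. This gives a sharper bound, which \cite{RSSG} quotes from \cite{NesterovConic}. To prove it we replace the sign by a function with values in $[-1,1]$, a familiar device \cite{Rietz,FL}, and then move to a vertex of a box as in \cite{CW}.

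\begin{proposition}\label{prop:improved}
Let $A\succeq0$ have unit diagonal, and let $\omega(\beta):=\beta\arcsin\beta+\sqrt{1-\beta^2}$. Then $\psi^*\ge m$ and
$$\phi^*\ge\max\left\{\frac2\pi\,\omega\Big(\frac m{\psi^*}\Big),\ \frac m{\psi^*}\right\}\psi^*.$$
\end{proposition}

\begin{proof}
Any diagonal feasible matrix has value $m$, so $\psi^*\ge m$. Keep the notation of the previous proof and write $z_k=s_kg_k$ with $g_k$ standard normal (any such variable will do if $s_k=0$). For a continuous $f:\RR\to[-1,1]$ and a standard normal $g$, put
$$u_k:=\sigma_kf(g_k),\qquad p:=\EE[gf(g)],\qquad q:=\EE[f(g)^2].$$
Then $\EE[u^TAy]=p\sum_k\sigma_ks_k$, so the two Cauchy--Schwarz steps of \eqref{eq:chain} give $\EE[u^TAu]\ge p^2\psi^*$.

The function $v\mapsto v^TAv+m-\norm v^2$ is affine in each coordinate separately. Its maximum over the box $|v_k|\le\sigma_k$ is therefore attained at a vertex. Every vertex is feasible and has $\norm v^2=m$, so this maximum is at most $\phi^*$. Taking $v=u$ and averaging,
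\begin{equation}\label{eq:general}
\phi^*\ge p^2\psi^*+m(1-q).
\end{equation}

It remains to choose $f$. The choice $f=0$ gives $\phi^*\ge m$. Next, for $\lambda\ge0$, take
$$f(t)=c\int_0^{\lambda t}e^{-r^2/2}\,dr,\qquad \tau:=\frac{\lambda^2}{1+\lambda^2}\in[0,1).$$
Integration by parts gives $p=\EE[f'(g)]=c\sqrt\tau$ and
$$\frac{dq}{d\lambda}=2c\,\EE\big[f(g)\,g\,e^{-\lambda^2g^2/2}\big]
=\frac{2c}{1+\lambda^2}\,\EE\big[f'(g)\,e^{-\lambda^2g^2/2}\big]
=\frac{2c^2\lambda}{(1+\lambda^2)\sqrt{1+2\lambda^2}}
=c^2\frac{d}{d\lambda}\arcsin\tau.$$
Differentiation under the expectation is allowed because the derivative is dominated by $2c|g|$. Since $q=0$ at $\lambda=0$, we get $q=\frac2\pi\arcsin\tau$, and \eqref{eq:general} becomes
$$\phi^*\ge\frac2\pi\left(\tau\psi^*+m\arccos\tau\right).$$
Let $\beta=m/\psi^*\in(0,1]$ and choose $\tau=\sqrt{1-\beta^2}$. The right side is then $\frac2\pi\omega(\beta)\psi^*$.
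\end{proof}

\section{Extensions of the argument}\label{sec:extensions}

Normality entered \eqref{eq:chain} only through the numbers $\EE|z_k|$. In this section we use this to change the distribution, and we connect the rounding with the local algorithm.

\subsection{Starting points for Horst's algorithm}

\begin{proposition}\label{prop:horst}
Let $A\succeq0$, let $X$ be feasible for \eqref{eq:sdp}, and let $y$ be any random vector with $\EE[yy^T]=X$. Suppose that, for some $\kappa>0$, every coordinate of $z=Ay$ satisfies $\EE|z_k|\ge\kappa\sqrt{\EE[z_k^2]}$. Then $h=H(y)$ satisfies
$$\EE[h^TAh]\ge\kappa^2\trace(AX),$$
and so does every later iterate of Horst's algorithm.
\end{proposition}

\begin{proof}
Let $\psi=\trace(AX)$, which we may assume is positive. Put $\sigma_k=\sqrt{X_{kk}}$ and $x_k=\sigma_k\sign(z_k)$. Since $x$ is feasible, $x^TAy\le h^TAy$. As in \eqref{eq:chain},
$$\kappa\psi\le\kappa\sum_k\sigma_k\sqrt{\EE[z_k^2]}\le\EE[x^TAy]\le\EE[h^TAy]\le\sqrt{\EE[h^TAh]\;\psi}.$$
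Later steps do not decrease the objective, by Section \ref{subsec:horst}.
\end{proof}

Thus one Horst step from a Gaussian sample of the SDP solution attains $\frac2\pi\psi^*$ in expectation. Unlike the eigenvector rounding in \cite{RSSG}, this needs no assumption on the spectrum or the eigenvectors of the solution.

\subsection{Other distributions}

Write $X=VV^T$ with $V\in\RR^{N\times r}$.

\medskip
\noindent\textbf{Random signs.}
Let $y=V\varepsilon$ with $\varepsilon$ uniform on $\{-1,1\}^r$. Szarek's inequality \cite{Szarek} states that $\EE|a^T\varepsilon|\ge\norm a/\sqrt2$ for all $a\in\RR^r$. Proposition \ref{prop:horst} therefore gives the ratio $1/2$.

For this distribution, taking the signs of $y$ guarantees no positive fraction of $\trace(AX)$. For example, let $b=(1,1)$ and
$$A=\begin{pmatrix}1&-1\\-1&1\end{pmatrix},\qquad y=\frac15\begin{pmatrix}4\varepsilon_1+3\varepsilon_2\\4\varepsilon_1-3\varepsilon_2\end{pmatrix}.$$
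Then $X$ is feasible and $\trace(AX)=36/25$. The vector $\sign(y)=(\varepsilon_1,\varepsilon_1)^T$ always has value $0$, while $\sign(Ay)=(\varepsilon_2,-\varepsilon_2)^T$ always has the optimal value $4$. The arguments of Nesterov and Rietz, which also apply to every feasible $X$, thus depend on information about the joint distribution that \eqref{eq:chain} does not need.

\medskip
\noindent\textbf{Low rank solutions.}
Let $y=\sqrt r\,V\theta$ with $\theta$ uniform on the unit sphere of $\RR^r$. Each $z_k$ is distributed as a multiple of $\theta_1$, so we may take $\kappa=\sqrt r\,\EE|\theta_1|$. For $r=1,2,3$ this gives the ratios $1$, $8/\pi^2$ and $3/4$. These are the rank-dependent constants known for blocks of size one \cite{BOV,Hildebrand,WangXia}.

\section{Discussion}\label{sec:discussion}

We proved the $2/\pi$ guarantee for MCCA by the chain \eqref{eq:chain}, whose only input beyond Cauchy--Schwarz is the mean absolute value of a normal variable. Compared with \cite{RSSG}, this removes the conic reformulation and Nesterov's theorem, and with them the arcsine identity, its power series and the Schur product theorem. Compared with Rietz's proof, which is already short, it removes the one lemma, \eqref{eq:rietz}. None of the constants is new.

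At an exact optimum of an MCCA instance, complementary slackness makes each block of $Ay$ a positive multiple of the corresponding block of $y$. The two roundings then coincide, and the gain lies entirely in the analysis. At other feasible points they can differ, as the example shows. We have not run experiments, and it would be interesting to compare the two on the approximate solutions returned by large-scale solvers.

\appendix
\section{Notation}

\begin{itemize}
\item $x^{(i)}$ and $A^{(i,j)}$ are blocks with respect to $b=(n_1,\ldots,n_m)$.
\item $x_k$ and $X_{kl}$ are single entries. Sums over $k$ run from $1$ to $N$.
\item $\norm{\cdot}$ is the Euclidean norm, $I_n$ is the identity matrix, and $\EE$ is expectation.
\item $X\succeq0$ means that $X$ is symmetric positive semidefinite. Singular matrices are allowed throughout.
\item A centered Gaussian vector with covariance $X$ is $X^{1/2}$ times a vector of independent standard normal variables.
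\item $\sign(t)$ is $1$ for $t\ge0$ and $-1$ for $t<0$. It acts on vectors entrywise.
\end{itemize}

\end{document}
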